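# The Eye of the Needle: The Exact Sample Complexity of Manipulation-Robust Shapley Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley explanations built from off-manifold value functions need little data, but the owner of a model can change them by editing the model where no data lies. Value functions that resist such edits depend on the data distribution, which an auditor knows only through a sample. We determine how large that sample must be, over all possible explanation methods. Consider bounded models on $d$ binary features. We ask that an explainer treat alike any two models that agree on the data, and that it be within $\varepsilon$ of the Shapley value when the features are independent and not too biased. The optimal sample size is
$$\Theta\big(d^{\lfloor (\ln 2)/\varepsilon^2\rfloor}\big)$$
whenever $(\ln 2)/\varepsilon^2$ exceeds one and is not an integer. Without robustness, $O(1/\varepsilon^2)$ samples suffice. The lower bound is unconditional and allows the explainer the model's source code and unlimited computation. The upper bound rests on a higher-degree form of the Majority is Stablest theorem. We also show that the conditional and Joint Baseline Shapley values need exponentially many samples, and we give an explicit robust value function that needs only $d^{O(1/\varepsilon^2)}$ samples and time.

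## 1 Introduction

Shapley values are a standard way to divide a model's prediction among its features (Lundberg and Lee, 2017). They require a value function, which states what each subset of features is worth. When the features are independent, the two most common choices coincide. When the features are dependent, the choices differ, and each has a known weakness.

Off-manifold value functions evaluate the model on hybrids of the test point and background points. A small background sample suffices in any dimension. However, the hybrids need not resemble real data, so a model owner can control the explanation without changing any real prediction (Slack et al., 2020). On-manifold value functions avoid this attack, but they require conditional distributions that are hard to estimate (Frye et al., 2021).

Yeh et al. (2022) asked for a value function that respects both the model and the data, resists manipulation, and is affordable. Their Joint Baseline Shapley value (JBshap) weights each model evaluation by the data density. Its robustness is proved for the true density, while in practice the density is replaced by a classifier trained on a sample. This leaves a basic question unanswered. *How much data does any explanation method need in order to be robust?* One might hope that the answer is small. The explainer can query the model freely, and it could try to catch a manipulation by comparing the model's behavior on real and synthetic inputs.

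We answer this question exactly for binary features. We first show that access to the model does not help: every robust explainer can be simulated by one that sees only the predictions on its sample. We then prove that the optimal sample size at error $\varepsilon$ is $\Theta(d^{\lfloor(\ln2)/\varepsilon^2\rfloor})$ (Theorem 3). For instance, the exponent is $2$ at error $0.5$, $11$ at error $0.25$, and $69$ at error $0.1$. Thus no value function, density estimator or defense is both robust and accurate with $\mathrm{poly}(d,1/\varepsilon)$ samples.

Robustness is nevertheless far cheaper than the existing robust value functions. We show that the conditional value function and JBshap need $2^{\Omega(d)}$ samples even for constant error. In contrast, a value function based on least squares is stable under every data distribution and comes within a constant factor of the optimal exponent.

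## 2 Related Work

Off-manifold attacks were demonstrated by Slack et al. (2020) and Anders et al. (2020). Besides JBshap, the closest defense is ManifoldShap (Taufiq et al., 2023), whose guarantees are stated relative to a given region of the input space. Carmichael and Scheirer (2023) give a defense that works from samples and evaluate it empirically. Miroshnikov et al. (2021) prove that exact conditional Shapley values are stable in $L^2$ of the data distribution. Other negative results concern the cost of computing Shapley values for a given distribution (Van den Broeck et al., 2022), or what can be inferred from exact attributions (Bilodeau et al., 2024; Bhattacharjee et al., 2025). Yan and Zhang (2022) study manipulation-proof audits of a fairness statistic. We know of no earlier determination of the sample complexity of robust attribution.

Our proofs build on ideas from several areas. Angluin and Kharitonov (1995) and Feldman (2009) showed that queries can be useless in distribution-free learning. Our simulation is in that spirit, and its calculation resembles the leftover hash lemma (Impagliazzo et al., 1989). Learning low-degree components from samples goes back to Linial et al. (1993), and staircase-shaped risk curves are known for kernel methods (Ghorbani et al., 2021).

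Our upper bound combines Borell's inequality (Borell, 1985), the invariance principle (Mossel et al., 2010), and a decomposition of polynomials into nearly Gaussian pieces. That decomposition is due to De and Servedio (2014); see also Herry et al. (2023), and De et al. (2017) for a use in noise stability. We prove the qualitative version that we need. The resulting sharp covering theorem (Theorem 4) appears to be new.

## 3 Robustness and Accuracy for Shapley Value Explanations

### 3.1 Problem Definition

A *model* is a function $f:\{\pm1\}^d\to[-1,1]$ with $d\ge2$. It is a *classifier* if its values are $\pm1$. The explicand $X^0$ and the sample $X^1,\dots,X^n$, with $n\ge1$, are drawn independently from an unknown distribution $p$.

An *explainer* $\mathcal A$ is any randomized rule that receives these points and a program computing $f$, and returns a vector $\mathcal A(f)\in\mathbb R^d$. It may inspect the program, run it on every input, and compute without limit. Its guarantees must hold for every program. An explainer is *label-only* if it uses $f$ only through $f(X^0),\dots,f(X^n)$.

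For a random vector $Y$ we write $\operatorname{rms}(Y)=(\mathbb E\|Y\|_2^2)^{1/2}$.

### 3.2 Notation for Existing Value Functions

The Shapley value $\phi_i(v)$ of a set function $v$ is the mean of $v(S\cup\{i\})-v(S)$, where $S$ is the set of features preceding $i$ in a uniformly random order. For an explicand $x$ and a baseline $x'$, we use the following value functions (Sundararajan and Najmi, 2020; Yeh et al., 2022).

**CES:** $v(S)=\mathbb E_p[f(X)\mid X_S=x_S]$.

**RBshap:** $v(S)=\mathbb E_p[f(x_S;X_{\bar S})]$.

**JBshap:** $v(S)=f(x_S;x'_{\bar S})\cdot 2^dp(x_S;x'_{\bar S})$. The factor $2^d$ gives the uniform distribution density one.

If $p$ is a product distribution, CES and RBshap agree, and we write $\Phi_pf(x)$ for their common Shapley vector. Let $\chi_T$ be the product of the standardized features in $T$, and expand $f=\sum_T\hat f(T)\chi_T$. Then $v(S)=\sum_{T\subseteq S}\hat f(T)\chi_T(x)$, which gives the standard formulas (compare Owen, 2014)
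$$(\Phi_pf)_i=\sum_{T\ni i}\frac{\hat f(T)}{|T|}\chi_T,\qquad \mathbb E\|\Phi_pf(X)\|_2^2=\sum_{T\ne\emptyset}\frac{\hat f(T)^2}{|T|}.\tag{1}$$
In particular, the Shapley vector of a model has rms at most one, which sets the scale for all errors below.

### 3.3 Two Requirements

**Definition 1.** An explainer is *$\delta$-robust* if, for every $p$ and all models $f,g$ that agree on the support of $p$, its runs on $f$ and $g$ can be coupled with a common explicand so that $\operatorname{rms}(\mathcal A(f)-\mathcal A(g))\le\delta$.

This is a weak requirement, since it only concerns edits that change no prediction on real data. A value function that is strong $T$-robust in the sense of Yeh et al. (2022) is unchanged by such edits. Any procedure that estimates its Shapley value within $\delta/2$ is therefore $\delta$-robust. Every label-only explainer is $0$-robust.

Fix $\gamma\in(0,1/2]$, and call a product distribution *balanced* if $\Pr(X_i=1)\in[\gamma,1-\gamma]$ for all $i$.

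**Definition 2.** An explainer is *$\varepsilon$-accurate* if $\operatorname{rms}(\mathcal A(f)-\Phi_pf(X^0))\le\varepsilon$ for every model $f$ and every balanced product distribution $p$.

Accuracy takes no side in the debate over value functions, because it says nothing about dependent features. Our lower bounds for accurate explainers use it only for the uniform distribution.

The next lemma converts errors in a value function into errors in attributions. All proofs are in the Appendix.

**Lemma 1.** If $e$ is a random set function with $\mathbb E\,e(S)^2\le\sigma^2$ for every $S$, then $\operatorname{rms}(\phi(e))\le6\sigma$.

In particular, $\|\Phi_pf(x)\|_2\le6$ for every $x$. Also, RBshap with the sample as background is $(6/\sqrt n)$-accurate. Accuracy alone is therefore cheap.

## 4 Issues of Robust Explainers

### 4.1 Any Robust Explainer: No Gain from Access to the Model

**Theorem 1.** Let $\mathcal A$ be a $\delta$-robust explainer whose outputs lie in a set $E$ of diameter at most $\Delta$. There is a label-only explainer $\mathcal B$, with the same sample size and outputs in $E$, such that for every $p$, every classifier $f$, and every target $t:\{\pm1\}^d\to E$,
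$$\operatorname{rms}\big(\mathcal B(f)-t(X^0)\big)\le\operatorname{rms}\big(\mathcal A(f)-t(X^0)\big)+\delta+2\Delta\sqrt\tau,$$
where $\tau=4(n+1)\big(\sum_xp(x)^2\big)^{1/2}$. Robustness is needed only for distributions obtained by conditioning $p$ on an event of probability at least $1/4$.

The idea is to draw a random hash function $h$ and restrict the data to the inputs where $h=f$. The restricted data looks like the original data, yet robustness forces the explainer to treat $f$ like $h$. Moreover, $h$ reveals almost nothing about $f$ beyond the sample. The argument does not use Shapley values, so it applies to other forms of explanation as well.

### 4.2 CES and JBshap: Exponential Sample Cost

**Proposition 1.** Suppose an explainer estimates the first coordinate of the CES Shapley vector with rms error at most $1/4$, for every $p$ and every classifier. Then $n\ge2^{\Omega(d)}$. The same holds for JBshap with baseline $(1,\dots,1)$, even if $p$ is promised to be uniform on at least a quarter of the cube.

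JBshap is cheap to evaluate once the density is known. The proposition shows that, in general, no density estimator can supply an adequate substitute from a subexponential sample.

### 4.3 Any Robust Explainer: A Lower Bound on the Error

Proposition 1 concerns two particular targets. The next result covers every explainer.

**Theorem 2.** If an explainer is $\varepsilon$-accurate and $\delta$-robust, then for every $1\le k\le d-1$,
$$\varepsilon+\delta\ \ge\ \sqrt{\frac{\ln2}{k}}-\frac3{\sqrt d}-9\left(\frac{n}{\binom dk}\right)^{1/4}-48\sqrt{n+1}\;2^{-d/4}.$$

An audit often concerns a single protected feature. This does not remove the difficulty.

**Proposition 2.** Fix $k\ge1$, and impose Definitions 1 and 2 only on the first coordinate of the output. If $\varepsilon+\delta\le\frac1{3(k+1)}$, then $n=\Omega(d^{k/2})$.

## 5 The Exact Cost of Robustness & A New Value Function

Let $n(d,\varepsilon,\delta)$ be the least sample size of an explainer that is $\varepsilon$-accurate and $\delta$-robust. Our main result is the following.

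**Theorem 3.**

**(a)** Fix $k\ge1$, $\varepsilon>0$ and $\delta\ge0$ such that
$$\frac{\ln2}{k+1}<\varepsilon^2\le(\varepsilon+\delta)^2<\frac{\ln2}{k}.$$
Then $n(d,\varepsilon,\delta)=\Theta(d^k)$ as $d\to\infty$.

**(b)** There is an absolute constant $C$ such that, for $C/\sqrt d\le\varepsilon\le1/5$ and $0\le\delta\le\varepsilon$,
$$\log n(d,\varepsilon,\delta)=\Theta\big(\varepsilon^{-2}\log(\varepsilon^2d)\big),$$
with implied constants depending only on $\gamma$.

Learning all Fourier coefficients of degree at most $k$ can leave squared error $1/(k+1)$, as a parity of degree $k+1$ shows. To reach $(\ln2)/(k+1)$, an explainer must also learn those parts of higher degree that have short descriptions. The next theorem shows that this is always possible.

Write $u^{=j}$ for the degree-$j$ part of $u$, and define
$$\|u\|_*^2=\sum_{j\ge0}\frac{\|u^{=j}\|_2^2}{\max(j,1)}.$$
By (1), $\operatorname{rms}(\Phi_pu(X))\le\|u\|_*\le\|u\|_2$.

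**Theorem 4.** For every $k\ge1$ and $\eta>0$ there is a constant $C=C(k,\eta,\gamma)$ with the following property. For every $d$ and every balanced product distribution, there is a set $\mathcal C$ of at most $\exp(Cd^k)$ functions such that every model $f$ satisfies
$$\min_{g\in\mathcal C}\|f-g\|_*\le\sqrt{\frac{\ln2}{k+1}}+\eta.$$

Majority is Stablest says that, once its influential features and its mean are accounted for, a bounded function has noise stability at most about $\frac2\pi\arcsin\rho$. Theorem 4 also accounts for boundedly many polynomials of degree at most $k$. What remains obeys the integrated form of the bound $\frac2\pi\arcsin\rho^{k+1}$, since
$$\int_0^1\frac2\pi\arcsin(\rho^{k+1})\,\frac{d\rho}\rho=\frac{\ln2}{k+1}.\tag{2}$$

### 5.1 The Projected Shapley Value

The explainer that attains Theorem 3(a) searches through $\mathcal C$ and is not practical. We now give a simple value function with a stronger robustness guarantee and a slightly larger exponent.

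**Definition 3 (Pshap).** Fix a degree $k\le d$. For $S\ne[d]$, fit $f(X^0),\dots,f(X^n)$ by least squares with a polynomial of degree at most $k$ in the features in $S$. Let $v^P_f(S)$ be the fitted value at $X^0$. Set $v^P_f([d])=f(X^0)$.

Regression estimates of CES are common (Frye et al., 2021; Olsen et al., 2024). For $k=d$, Pshap is the empirical conditional value function whose defects Yeh et al. (2022) discuss. Two choices matter here: the degree is set by the target error, and the explicand is included in the fit.

**Theorem 5.** Pshap is label-only, linear in $f$, and equivariant under relabeling of features. Its attributions sum to $f(X^0)-\frac1{n+1}\sum_{j=0}^nf(X^j)$. Moreover:

**(a)** For every distribution $p$, every $n$, and all models $f,g$,
$$\operatorname{rms}\big(\phi(v^P_f)-\phi(v^P_g)\big)\le\|f-g\|_{L^2(p)}.$$

**(b)** Let $\Lambda=\gamma^{-k}\sum_{j\le k}\binom dj$, and suppose $n+1\ge32\Lambda\ln(2\Lambda)$. Then Pshap is $\varepsilon$-accurate with
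$$\varepsilon=\frac1{\sqrt{k+1}}+17\sqrt{\frac\Lambda{n+1}}.$$
For any single coordinate, the first term improves to $1/(k+1)$.

**(c)** Averaging over $R$ random feature orders instead of all orders adds rms error at most $1/\sqrt R$ and preserves (a).

By (a), editing a model on a set of probability $\eta$ moves its explanation by at most $2\sqrt\eta$ in rms. This holds at every sample size and needs no density estimate. By (b) and (c), error $\varepsilon$ costs $d^{O(1/\varepsilon^2)}$ samples and time. Together with Proposition 2, part (b) also shows that the sample complexity for one feature is $d^{\Theta(1/\varepsilon)}$, for fixed small $\varepsilon$ and $\delta\le\varepsilon$.

## 6 Conclusion

Robustness to off-manifold manipulation raises the sample complexity of Shapley explanations from $O(1/\varepsilon^2)$ to $\Theta(d^{\lfloor(\ln2)/\varepsilon^2\rfloor})$, away from the thresholds where the exponent jumps. Access to the model does not lower this cost, and paying it does not require learning the data distribution.

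These are worst-case results for binary features, and the hard models have about $d^k$ parameters. A method that uses less data must restrict the models or the distributions, or weaken one of the two requirements. Our proof gives no explicit constant in Theorem 4, and we leave open whether the exact exponent can be attained in time polynomial in $d$.

## Appendix A: Proof

### A.1 Proof of Lemma 1

Collecting the coefficient of each $e(S)$ in the Shapley value gives
$$\phi(e)=\frac{e([d])-e(\emptyset)}d\,\mathbf 1+\sum_{s=1}^{d-1}\frac d{s(d-s)}\,\mathbb E_{|S|=s}\Big[e(S)\Big(\mathbf 1_S-\frac sd\mathbf 1\Big)\Big].$$
For a uniform set of size $s$, the covariance matrix of $\mathbf 1_S$ has operator norm $\frac{s(d-s)}{d(d-1)}$. By Cauchy–Schwarz, the $s$-th term therefore has rms at most $\sqrt2\,\sigma/\sqrt{s(d-s)}$. By convexity,
$$\sum_{s=1}^{d-1}\frac1{\sqrt{s(d-s)}}\le\int_0^d\frac{ds}{\sqrt{s(d-s)}}=\pi.$$
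The first term has rms at most $2\sigma/\sqrt d$. The total is at most $\sqrt2(\pi+1)\sigma\le6\sigma$. ∎

### A.2 Proof of Theorem 1

Put $m=n+1$ and $c=\sum_xp(x)^2$. Identify the cube with the field $\mathbb F_{2^d}$. Let $h$ be the program that outputs one bit, read as $\pm1$, of a uniformly random polynomial of degree at most $n$ over this field. Its values at any $m$ or fewer distinct points are independent uniform signs. Let $\lambda$ denote its law.

The explainer $\mathcal B$ draws $h$ conditioned on $h(X^j)=f(X^j)$ for $0\le j\le n$, and returns $\mathcal A(h)$. It is label-only. Let $Q$ be the resulting law of $(h,X^0,\dots,X^n)$.

Define a second law $P$ as follows. Draw $h\sim\lambda$ and put $Z=p(\{h=f\})$. If $Z<1/4$, replace $h$ by $f$. Then draw the $m$ points independently from $p(\cdot\mid h=f)$.

For outcomes with $Z\ge1/4$ and distinct points,
$$P(h,x^0,\dots,x^n)=\lambda(h)Z^{-m}\prod_jp(x^j)\,\mathbf 1[h(x^j)=f(x^j)],$$
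and $Q$ is given by the same formula with $2^m$ in place of $Z^{-m}$. Hence
$$\mathrm{TV}(P,Q)\le\Pr(Z<1/4)+P(Z\ge1/4,\ \text{two points coincide})+\mathbb E\big(1-(2Z)^m\big)_+.$$
The variable $2Z-1=\sum_xp(x)f(x)h(x)$ has mean zero and variance $c$. So the three terms are at most $4c$, $\binom m2\cdot16c$, and $m\,\mathbb E(1-2Z)_+\le m\sqrt c/2$. Their sum is at most $4m\sqrt c=\tau$ when $m\sqrt c\le1/4$. Otherwise $\tau>1$. In both cases $\mathrm{TV}(P,Q)\le\tau$.

Under $P$, conditionally on $h$, the points come from a distribution on whose support $h=f$. Robustness and Minkowski's inequality give
$$\operatorname{rms}_P\big(\mathcal A(h)-t(X^0)\big)\le\operatorname{rms}_P\big(\mathcal A(f)-t(X^0)\big)+\delta.$$
Replacing $P$ by $Q$ changes each rms by at most $\Delta\sqrt\tau$. Under $Q$ the points are independent draws from $p$, and $\mathcal A(h)=\mathcal B(f)$. ∎

### A.3 Proof of Proposition 1

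**CES.** Let $f(x)=x_1g(x)$, where $g(x)=\prod_{i\ge2}x_i$. Under the uniform distribution, $f\phi_1=1/d$.

Now draw a list of $M=\lceil2^{d/4}\rceil$ independent uniform points of $\{\pm1\}^{d-1}$. Let $(X_2,\dots,X_d)$ be a uniform entry of the list, and let $X_1$ be an independent uniform sign. For $1\notin S$ we have $v(S)=0$ and
$$\mathbb E\big[f(X)\,v(S\cup\{1\})\big]=\mathbb E\big[\mathbb E[g\mid X_S]^2\big].$$
This is nonnegative. Its average over the list is at least $1-M2^{-|S|}$, a lower bound on the probability that $X_S$ identifies the entry. In the Shapley value, $|S|$ is uniform on $\{0,\dots,d-1\}$. Thus $\mathbb E[f\phi_1]\ge3/4-o(1)$.

Averaged over the list, the explainer's input is within total variation $(n+1)^2/M$ of its input under the uniform distribution. Clip its output to $[-2,2]$ and compare the mean of $f(X^0)$ times the output in the two cases. This gives $3/4-o(1)\le1/2+4(n+1)^2/M$, so $n\ge2^{\Omega(d)}$.

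**JBshap.** Suppose $n\le e^{d/400}$. JBshap depends on $f$ only through $fp$, so the estimator is $\frac12$-robust on the promised distributions. Clip it to $[-2,2]$. Theorem 1 gives a label-only estimator with error at most $3/4+o(1)$ under the uniform distribution.

Let $B=\{y:\sum_{i\ge2}y_i\ge(d-1)/10\}$. Define $f_\pm(y)=\pm y_1$ on $B$ and $f_\pm(y)=1$ elsewhere, and let $t_\pm$ be their JBshap attributions to feature 1. By Hoeffding's inequality, $B$ has probability at most $e^{-(d-1)/200}$. So the two models give the same labels with probability $1-o(1)$, which forces $\mathbb E|t_+-t_-|\le3/2+o(1)$.

On the other hand, when $x_1=-1$, the difference $|t_+(x)-t_-(x)|$ equals $4\Pr_S[(x_S;x'_{\bar S})\in B]$. For a uniform explicand, the coordinates $2,\dots,d$ of this hybrid sum to $d-1-|S|$ plus a centered term of variance at most $d$. The probability therefore averages to $0.9+o(1)$, and $\mathbb E|t_+-t_-|=1.8+o(1)$. This is a contradiction for large $d$. ∎

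### A.4 Proof of Theorem 2

Let $p$ be uniform, and write $\Phi=\Phi_p$ and $N=\binom dk$. Projecting the output onto the ball of radius 6 preserves both requirements. We apply Theorem 1 with $\Delta=12$ and $\tau=4(n+1)2^{-d/2}$. It then suffices to find a random classifier $f$ on which every label-only explainer has rms error at least
$$\sqrt{(\ln2)/k}-3/\sqrt d-9(n/N)^{1/4}.\tag{3}$$

Define unit vectors $a(y)=N^{-1/2}(\chi_T(y))_{|T|=k}$. Draw $\xi\sim\mathcal N(0,I_N)$ and put $f(y)=\operatorname{sign}\langle\xi,a(y)\rangle$. The kernel $K(x,y)=\langle a(x),a(y)\rangle$ depends only on the Hamming distance between $x$ and $y$.

**Step 1: the Shapley vector is large.** By Sheppard's formula,
$$\mathbb E\,f(x)f(y)=\tfrac2\pi\arcsin K(x,y)=\sum_{j\ge1}b_jK(x,y)^j.$$
Here $b_j\ge0$ and $b_1=2/\pi$, and $\sum_jb_j/j=\ln2$ by (2). It follows that
$$\mathbb E\hat f(T)^2=\sum_jb_j\Pr(T_1\triangle\cdots\triangle T_j=T),$$
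where the $T_i$ are independent uniform sets of size $k$. The symmetric difference has size at most $jk$, and it is empty with probability at most $1/N\le1/d$. By (1),
$$\operatorname{rms}(\Phi f(X^0))\ge\sqrt{(1-1/d)(\ln2)/k}\ge\sqrt{(\ln2)/k}-1/\sqrt d.$$

**Step 2: the best estimate.** Reveal all the points and all the numbers $\langle\xi,a(X^j)\rangle$, which determine the labels. Let $u(y)$ be the conditional mean of $f(y)$ given this information. By linearity, the best estimate of $\Phi f(X^0)$ is $\Phi u(X^0)$. Every label-only explainer thus has error at least $\operatorname{rms}(\Phi f(X^0))-\operatorname{rms}(\Phi u(X^0))$.

Let $u_0(y)$ be the conditional mean of $f(y)$ given the points and the single number $\langle\xi,a(X^0)\rangle$. It depends on $y$ only through $K(X^0,y)$. So the coordinates of $\Phi u_0(X^0)$ are equal, and their sum has absolute value at most 2. Hence $\|\Phi u_0(X^0)\|_2\le2/\sqrt d$.

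**Step 3: the sample adds little.** Fix the points and $y$, and abbreviate $K=K(X^0,y)$. Let $s\ge K^2$ be the squared norm of the projection of $a(y)$ onto the span of $a(X^0),\dots,a(X^n)$. Two conditionally independent copies of $\langle\xi,a(y)\rangle$ have correlation $s$. So $\mathbb E_\xi u(y)^2=\frac2\pi\arcsin s$, and likewise $\mathbb E_\xi u_0(y)^2=\frac2\pi\arcsin K^2$. By the tower property and the convexity of $\arcsin$ on $[0,1]$,
$$\mathbb E_\xi\big(u(y)-u_0(y)\big)^2=\tfrac2\pi\big(\arcsin s-\arcsin K^2\big)\le\tfrac2\pi\arccos\big(1-(s-K^2)\big)\le\sqrt{s-K^2}.$$

Let $\Pi$ project onto the span of $a(X^1),\dots,a(X^n)$. Put $\alpha=\|\Pi a(X^0)\|$ and $\beta=\|\Pi a(y)\|$. Then $s=\beta^2+\omega$, where $0\le\omega\le1$ and
$$(1-\alpha^2)\,\omega=\langle(I-\Pi)a(X^0),a(y)\rangle^2\le(|K|+\alpha\beta)^2\le K^2+3\alpha\beta.$$
Therefore $s-K^2\le\alpha^2+\beta^2+3\alpha\beta\le\frac52(\alpha^2+\beta^2)$.

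For a coalition $S$, take $y=(X^0_S;U_{\bar S})$ with $U$ an independent uniform point. Each of $X^0$ and $y$ is uniform and independent of $\Pi$, and $\mathbb E\,a(y)a(y)^\top=I/N$. So $\mathbb E\alpha^2$ and $\mathbb E\beta^2$ are at most $n/N$. By Jensen's inequality, the value function of $u-u_0$ has second moment at most $\sqrt{5n/N}$ at every $S$. Lemma 1 gives
$$\operatorname{rms}\big(\Phi(u-u_0)(X^0)\big)\le6(5n/N)^{1/4}\le9(n/N)^{1/4}.$$
The three steps together prove (3). ∎

### A.5 Proof of Proposition 2

Suppose $n=o(d^{k/2})$ along a sequence of dimensions. Theorem 1 gives a label-only estimator with values in $[-2,2]$ and error at most $\varepsilon+\delta+o(1)$ under the uniform distribution.

Let $g$ be the random classifier of A.4 on features $2,\dots,d$, so that now $N=\binom{d-1}k$. Put $f=x_1g$. Then $(\Phi g)_1=0$, whereas the term $j=1$ in Step 1 gives
$$\operatorname{rms}\big((\Phi f)_1(X^0)\big)\ge\frac{\sqrt{2/\pi}}{k+1}.$$

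The Gram matrix $\Gamma$ of $a(X^0),\dots,a(X^n)$ satisfies $\mathbb E\|\Gamma-I\|_F^2\le(n+1)^2/N\to0$. When $\|\Gamma-I\|_F\le1/2$, the Kullback–Leibler divergence of $\mathcal N(0,\Gamma)$ from $\mathcal N(0,I)$ is at most $\|\Gamma-I\|_F^2/2$. By Pinsker's inequality, the labeled points under both $g$ and $f$ are within total variation $o(1)$ of uniform points with independent uniform labels.

The output therefore has the same rms in both cases, up to $o(1)$. This forces $2(\varepsilon+\delta)\ge\sqrt{2/\pi}/(k+1)$, which is impossible because $2/3<\sqrt{2/\pi}$. ∎

### A.6 Proof of Theorem 4

Write $\kappa=\sqrt{(\ln2)/(k+1)}$. On Gaussian space, define $\|\cdot\|_*$ using Hermite degree. We use three published facts, all treated in O'Donnell (2014, Chapters 9–11).

**Hypercontractivity.** A polynomial $P$ of degree at most $D$ in independent standard Gaussians, or in independent standardized balanced bits, satisfies $\|P\|_q\le C(D,q,\gamma)\|P\|_2$ for every $q<\infty$.

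**Invariance** (Mossel et al., 2010). Let $P$ be multilinear of degree at most $D$, and let $\mathrm{Inf}_i(P)=\|\partial_iP\|_2^2$. Replacing standardized balanced bits by standard Gaussians changes $\mathbb E\,\zeta(P)$ by at most $C(D,\gamma)\|\zeta'''\|_\infty\sum_i\mathrm{Inf}_i(P)^{3/2}$.

**Borell's inequality** (Borell, 1985). For $\rho\in[0,1]$, halfspace indicators maximize Gaussian noise stability among $[0,1]$-valued functions with a given mean.

A halfspace with threshold $t$ has covariance
$$\int_0^\rho\frac{e^{-t^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr\le\frac{\arcsin\rho}{2\pi}$$
with its $\rho$-correlated copy. So every $\psi$ on Gaussian space with values in $[-1,1]$ satisfies $\sum_{j\ge1}\rho^j\|\psi^{=j}\|_2^2\le\frac2\pi\arcsin\rho$. Dividing by $\rho$ and integrating gives
$$\sum_{j\ge1}\|\psi^{=j}\|_2^2/j\le\ln2.\tag{4}$$

We first prove a Gaussian version of the theorem. Let $\mathcal G(d,\ell)$ consist of the functions $H(q_1,\dots,q_\ell)$ on Gaussian $\mathbb R^d$, where:

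- $H$ is a polynomial of degree at most $\ell$ with coefficients in $[-\ell,\ell]$;
- each $q_i$ is a polynomial of degree at most $k$ with $\|q_i\|_2\le\ell$.

**Proposition 3.** For every $\eta>0$ there is $\ell=\ell(k,\eta)$ such that, for every $d$ and every measurable $F:\mathbb R^d\to[-1,1]$, some $G\in\mathcal G(d,\ell)$ satisfies $\|F-G\|_*\le\kappa+\eta$.

*Proof.* Otherwise, for each $\nu\ge1$ there is a function $F_\nu$ on some $\mathbb R^{d_\nu}$ for which the claim fails with $\ell=\nu$. Take all limits along a fixed nonprincipal ultrafilter.

Consider sequences $u=(u_\nu)$ of polynomials on $\mathbb R^{d_\nu}$ with bounded degree and bounded $L^2$ norm. Put $\langle u,v\rangle=\lim\mathbb E\,u_\nu v_\nu$, and identify sequences at distance zero. By hypercontractivity, multiplication is well defined and is continuous on elements of bounded degree. Let $\mathcal H_j$ consist of the sequences of pure Hermite degree $j$. It is an ultraproduct of Hilbert spaces, hence a Hilbert space.

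For $j\ge1$, call $u\in\mathcal H_j$ *primitive* if $\langle u,vw\rangle=0$ whenever $v\in\mathcal H_a$, $w\in\mathcal H_b$, $a,b\ge1$ and $a+b=j$. The primitives of each degree form a linear subspace.

**Step 1: primitives generate everything.** Let $\mathcal P_j$ be the span of the products of primitives of total degree at most $j$, including the empty product. We claim that $\mathcal P_j$ is dense in $\mathcal H_{\le j}=\mathcal H_0\oplus\dots\oplus\mathcal H_j$.

This is clear for $j=0$. Suppose it holds below $j$, and let $u\in\mathcal H_{\le j}$ be orthogonal to $\mathcal P_j$. By induction, $u$ is orthogonal to $\mathcal H_{\le j-1}$, so $u\in\mathcal H_j$. By induction and continuity, every product $vw$ in the definition above lies in the closure of $\mathcal P_j$. Thus $u$ is primitive. Then $u\in\mathcal P_j$, and so $u=0$.

**Step 2: primitives behave like independent Gaussians.** Let $u\in\mathcal H_a$ and $v\in\mathcal H_b$ be primitive. Write $u_\nu=I_a(T_\nu)$ and $v_\nu=I_b(T'_\nu)$ as multiple Wiener integrals of symmetric tensors. The product formula (Nourdin and Peccati, 2012, Chapter 2) states that
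$$I_a(T)I_b(T')=\sum_{r=0}^{\min(a,b)}r!\binom ar\binom br\,I_{a+b-2r}(T\otimes_rT'),$$
where $\otimes_r$ contracts $r$ indices.

For $1\le r<a$ and tensors $U,U'$ of orders $r$ and $a-r$, it gives
$$\mathbb E\big[I_a(T_\nu)I_r(U)I_{a-r}(U')\big]=a!\,\langle T_\nu,U\otimes U'\rangle.$$
Choose unit tensors maximizing the right side for each $\nu$. Primitivity then says that $T_\nu$, viewed as a $d_\nu^r\times d_\nu^{a-r}$ matrix, has operator norm tending to zero. The same applies to $T'_\nu$.

A contraction is a matrix product, and $\|AB\|_F\le\|A\|_{\mathrm{op}}\|B\|_F$. So in the limit only the terms $r=0$ and $r=a=b$ survive. That is, $uv-\langle u,v\rangle\in\mathcal H_{a+b}$.

Let $L=\sum_i(x_i\partial_i-\partial_i^2)$, which acts on $\mathcal H_j$ as multiplication by $j$. Then
$$2\,\nabla u\cdot\nabla v=uLv+vLu-L(uv)=(a+b)\langle u,v\rangle.$$
Now let $\mathbf u=(u_1,\dots,u_r)$ be orthonormal primitives of degrees $j_1,\dots,j_r$. Then $\nabla u_i\cdot\nabla u_l$ equals $j_i$ if $i=l$, and is zero otherwise. For every polynomial $H(z)$, the chain rule gives
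$$L\,H(\mathbf u)=\sum_ij_i\,(z_i\partial_iH-\partial_i^2H)(\mathbf u).$$
Take $H$ to be the normalized Hermite polynomial $h_\alpha$. We obtain
$$h_\alpha(\mathbf u)\in\mathcal H_{w(\alpha)},\qquad w(\alpha)=\sum_i\alpha_ij_i.\tag{5}$$
In particular, $h_\alpha(\mathbf u)$ has mean zero for $\alpha\ne0$. So all limiting moments of $\mathbf u$ are standard Gaussian moments, and the $h_\alpha(\mathbf u)$ are orthonormal.

**Step 3: apply Borell's inequality to the primitives of high degree.** Choose $D\ge9/\eta^2$, so that $\|F_\nu-F_\nu^{\le D}\|_*\le\eta/3$. By Step 1, the sequence $F^{\le D}=(F_\nu^{\le D})$ is within $\eta/3$ of an element of $\mathcal P_D$. That element involves finitely many primitives. Orthonormalize them within each degree to obtain $\mathbf u$. The element then lies in the span of the $h_\alpha(\mathbf u)$ with $w(\alpha)\le D$. With $c_\alpha=\lim\mathbb E[F_\nu h_\alpha(\mathbf u_\nu)]$, orthogonal projection gives
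$$\Big\|F^{\le D}-\sum_{w(\alpha)\le D}c_\alpha h_\alpha(\mathbf u)\Big\|_2\le\eta/3.$$

Every moment of $(F_\nu,\mathbf u_\nu)$ is bounded in $\nu$. So these vectors converge, in law and in moments, to some $(Y,Z)$. Here $|Y|\le1$, and $Z$ is standard Gaussian by Step 2. Thus the $c_\alpha$ are the Hermite coefficients of $\psi(Z)=\mathbb E[Y\mid Z]$, which takes values in $[-1,1]$.

Split $Z=(Z',Z'')$ and $\alpha=(\alpha',\alpha'')$ according to whether $j_i\le k$ or $j_i>k$. Apply (4) to $\psi(Z',\cdot)$ and average over $Z'$. Since $w(\alpha)\ge(k+1)|\alpha''|$,
$$\sum_{\alpha:\,\alpha''\ne0}\frac{c_\alpha^2}{w(\alpha)}\le\frac1{k+1}\sum_{\alpha:\,\alpha''\ne0}\frac{c_\alpha^2}{|\alpha''|}\le\kappa^2.$$

Let $G_\nu$ be the sum of $c_\alpha h_\alpha(\mathbf u_\nu)$ over those $\alpha$ with $\alpha''=0$ and $w(\alpha)\le D$. By (5) and the triangle inequality, $\lim\|F_\nu-G_\nu\|_*\le\kappa+2\eta/3$. But $G_\nu$ is a fixed polynomial in polynomials of degree at most $k$ and bounded norm. So $G_\nu\in\mathcal G(d_\nu,\nu)$ for all large $\nu$, a contradiction. ∎

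The class $\mathcal G(d,\ell)$ is parametrized by a bounded subset of a Euclidean space of dimension $O(d^k)$, using Hermite coefficients for the $q_i$. By Hölder's inequality and hypercontractivity, this parametrization is Lipschitz into $L^2$. The radius and the Lipschitz constant depend only on $k$ and $\ell$. So $\mathcal G(d,\ell)$ has an $\eta$-net of size $\exp(O(d^k))$. Fix such a net in each dimension.

**Final Proof of Theorem 4.** Take $\eta<1$, and let $f$ be a model. Put $f_1=\sum_j(1-\eta^2)^jf^{=j}$. This is an average of values of $f$, so $|f_1|\le1$. Since $(1-(1-\eta^2)^j)^2\le j\eta^2$, we have $\|f-f_1\|_*\le\eta$. Choose $D$ with $(1-\eta^2)^D\le\eta$ and put $P=f_1^{\le D}$. Then $\|f_1-P\|_2\le\eta$.

View $P$ as a multilinear polynomial in the standardized features. For a threshold $\theta>0$, let $J=\{i:\mathrm{Inf}_i(P)>\theta\}$. The influences sum to at most $D$, so $|J|\le D/\theta$. For $z\in\{\pm1\}^J$, let $P_z$ be the restriction of $P$. By Jensen's inequality and hypercontractivity,
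$$\mathbb E_z\sum_{i\notin J}\mathrm{Inf}_i(P_z)^{3/2}\le\sum_{i\notin J}\mathbb E|\partial_iP|^3\le C(D,\gamma)\,D\sqrt\theta.$$

Let $\zeta_0(t)=\operatorname{dist}(t,[-1,1])^2$, so that $\mathbb E\,\zeta_0(P)\le\eta^2$ on the cube. Convolve $\zeta_0$ with a smooth symmetric probability density supported on $[-\eta,\eta]$. The result $\zeta$ satisfies $|\zeta-\zeta_0|\le\eta^2$ and has bounded third derivative. Choose $\theta=\theta(\eta,\gamma)$ so small that the invariance error for $\zeta(P_z)$, averaged over $z$, is at most $\eta^2$.

Let $F_z$ be $P_z$ evaluated on Gaussians and clipped to $[-1,1]$. The preceding bounds give $\mathbb E_z\|P_z-F_z\|_2^2\le4\eta^2$ on Gaussian space.

By Proposition 3, there is a net element $G_z$ with $\|F_z-G_z\|_*\le\kappa+2\eta$. Let $g_z$ be the multilinear part of its Hermite expansion. Since $P_z$ is multilinear, $\|P_z-g_z\|_*\le\|P_z-G_z\|_*$, and the left side is the same on the cube as on Gaussian space.

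Define $g$ on the cube to equal $g_z$ wherever $x_J=z$. The weight $1/\max(|T|,1)$ can only increase when $T$ is replaced by $T\setminus J$. Hence
$$\|P-g\|_*^2\le\mathbb E_z\|P_z-g_z\|_*^2\le(\kappa+4\eta)^2,$$
and so $\|f-g\|_*\le\kappa+6\eta$.

The function $g$ is specified by $J$ and at most $2^{D/\theta}$ net elements. There are $\exp(O(d^k))$ such choices. Rescaling $\eta$ finishes the proof. ∎

### A.7 Proof of Theorem 5

Put $m=n+1$. Let $\Pi_S$ be the orthogonal projection of $\mathbb R^m$ onto the value vectors of the polynomials allowed for $S$, with $\Pi_{[d]}=I$. Then $v^P_f(S)$ is coordinate $0$ of $\Pi_S\mathbf f$, where $\mathbf f=(f(X^j))_{j=0}^n$. The opening claims of the theorem follow at once.

**(a) and (c).** Along any feature order, the ranges of the $\Pi_S$ are nested. So the $d$ increments of $\Pi_S\mathbf f$ are orthogonal, and their squared norms sum to at most $\|\mathbf f\|^2$. The $m$ points are exchangeable, so coordinate $0$ receives a share $1/m$ of this sum in expectation.

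Thus, for each fixed order and every real function $f$, the vector of marginal contributions has rms at most $\|f\|_{L^2(p)}$. Applying this to $f-g$ and averaging over orders proves (a), also for sampled orders. Given the points, sampled orders are independent and unbiased, which proves (c).

**(b).** For $S\ne[d]$, let $f_S$ be the sum of $\hat f(T)\chi_T$ over $T\subseteq S$ with $|T|\le k$. Let $f_{[d]}=f$. The game $S\mapsto f_S(x)$ has Shapley vector
$$\Phi_pf^{\le k}(x)+\frac{f^{>k}(x)}d\,\mathbf 1.$$
Subtracting this from $\Phi_pf(x)$ leaves the projection of $\Phi_pf^{>k}(x)$ orthogonal to $\mathbf 1$. By (1), its rms is at most $1/\sqrt{k+1}$. In coordinate $i$, the coefficient $\hat f(T)$ with $|T|>k$ is multiplied by $\mathbf 1[i\in T]/|T|-1/d$. So a single coordinate has rms at most $1/(k+1)$.

It remains to bound $e(S)=v^P_f(S)-f_S(X^0)$, which vanishes for $S=[d]$. For any other $S$, put $r=f-f_S$, with value vector $\mathbf r$. Let $\boldsymbol\chi$ be the vector of the basis functions used in $f_S$. Then
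$$\|\boldsymbol\chi\|^2\le\Lambda,\qquad\mathbb E[r\boldsymbol\chi]=0,\qquad\mathbb Er^2\le1,\qquad r^2\le4\Lambda.$$
By exchangeability, $\mathbb E\,e(S)^2=\mathbb E\|\Pi_S\mathbf r\|^2/m$.

Let $\Sigma$ and $b$ be the empirical means of $\boldsymbol\chi\boldsymbol\chi^\top$ and $r\boldsymbol\chi$. The matrix Chernoff bound (Tropp, 2012) gives $\Sigma\succeq I/2$ except with probability at most $\Lambda e^{-m/(8\Lambda)}$. When $\Sigma\succeq I/2$, we have $\|\Pi_S\mathbf r\|^2/m=b^\top\Sigma^{-1}b\le2\|b\|^2$. Also $\mathbb E\|b\|^2\le\Lambda/m$. Using $m\ge32\Lambda\ln(2\Lambda)$,
$$\mathbb E\,e(S)^2\le\frac{2\Lambda}m+4\Lambda^2e^{-m/(8\Lambda)}\le\frac{2\Lambda}m+e^{-m/(16\Lambda)}\le\frac{8\Lambda}m.$$
Lemma 1 finishes the proof, since $6\sqrt8\le17$. ∎

### A.8 Proof of Theorem 3

**(a), lower bound.** If $n=o(d^k)$ along a sequence of dimensions, Theorem 2 gives $\varepsilon+\delta\ge\sqrt{(\ln2)/k}$. This contradicts the hypothesis.

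**(a), upper bound.** We construct a label-only explainer, which is automatically $0$-robust. Fix a small $\eta>0$, and let $p$ be a balanced product distribution.

Use $n_1$ sample points to estimate the marginals, and clip the estimates to $[\gamma,1-\gamma]$. Let $\hat p$ be the resulting product distribution. Then $\mathbb E\,\mathrm{KL}(p\|\hat p)\le d/(2\gamma n_1)$. By the inequalities of Pinsker and Markov, $n_1=O(d)$ ensures $\mathrm{TV}(p,\hat p)\le\eta^2$ with probability at least $1-\eta$.

From now on, norms and expansions refer to $\hat p$. Take $\mathcal C$ from Theorem 4 and discard every $g$ with $\|g\|_*>3$. Since $\|f\|_*\le1$, no discarded function is needed for the covering. Put $Wg=\sum_jg^{=j}/\max(j,1)$. Then $\|Wg\|_2\le3$, and
$$\|f-g\|_*^2=\|f\|_*^2+\|g\|_*^2-2\,\mathbb E_{\hat p}[f\cdot Wg].$$

Estimate the last expectation by averaging $f\cdot Wg$, clipped to $[-1/\eta,1/\eta]$, over fresh sample points. There are three sources of error:

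- Clipping changes the mean under $\hat p$ by at most $9\eta$.
- Replacing $\hat p$ by $p$ changes the clipped mean by at most $2\eta$.
- By Hoeffding's inequality and a union bound, $O(d^k)$ points make the sampling error at most $\eta$ for all $g\in\mathcal C$, with probability at least $1-\eta$.

Choose $\hat g$ to minimize the resulting estimate of $\|g\|_*^2-2\,\mathbb E_{\hat p}[f\cdot Wg]$. With probability at least $1-2\eta$,
$$\|f-\hat g\|_*^2\le(\kappa+\eta)^2+48\eta,\qquad\kappa=\sqrt{(\ln2)/(k+1)}.$$

Output $\Phi_{\hat p}\hat g(X^0)$, projected onto the ball of radius 6. For an explicand drawn from $\hat p$, its mean squared distance from $\Phi_{\hat p}f(X^0)$ is at most $\|f-\hat g\|_*^2$. Drawing the explicand from $p$ instead adds at most $144\eta^2$. By Lemma 1, $\Phi_{\hat p}f$ and $\Phi_pf$ differ by at most $12\eta^2$ at every point. The failure events contribute at most $288\eta$.

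The mean squared error is therefore at most $(\ln2)/(k+1)+O(\eta)$, which is below $\varepsilon^2$ for small $\eta$.

**(b), lower bound.** Take $k=\lfloor1/(25\varepsilon^2)\rfloor\ge1$ and $N=\binom dk$. For $C\ge3$ we have
$$\sqrt{(\ln2)/k}\ge4\varepsilon,\qquad3/\sqrt d\le\varepsilon,\qquad N\le2^{d/2}.$$
By Theorem 2, either $n+1\ge N$ or $\varepsilon\le57((n+1)/N)^{1/4}$. In both cases
$$n+1\ge(\varepsilon/57)^4N\ge(\varepsilon/57)^4(25\varepsilon^2d)^k.$$
Since $k\ge1/(50\varepsilon^2)$ and $\log(57/\varepsilon)=O(k)$, the claimed bound follows when $C$ is large enough.

**(b), upper bound.** Apply Theorem 5(b) with $k=\lceil4/\varepsilon^2\rceil\le d$. Here $\Lambda\le(ed/(\gamma k))^k$, and $O(\Lambda\ln(2\Lambda)+\Lambda/\varepsilon^2)$ samples suffice. The logarithm of this number is $O(\varepsilon^{-2}\log(\varepsilon^2d))$. ∎
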